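# Post-Integrated Inference with Inaccurate Embeddings: The Sharp Threshold $(q/n)^{1/4}$ with $q$ Held-Out Control Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings learned from control outcomes are widely used to adjust for batch effects and unmeasured covariates. However, their errors bias the tests that follow. Du, Roeder and Wasserman (2024) obtain root-$n$ inference on projected direct effects when the embedding error is $o(n^{-1/2})$ and the nuisance errors are $o(n^{-1/4})$. The usual product-rate theory for black-box learners needs $o(n^{-1/4})$ for both. We show that $q\le n$ controls held out from the embedding can estimate the remaining bias. If they have nearly uncorrelated noise and are representative of a partially linear primary outcome, a spectral correction attains the oracle linear expansion once all errors are $o\{(q/n)^{1/4}\}$. For $q\asymp n$, consistency is enough. No factor model, rank bound or eigengap is assumed. The threshold is sharp even for a scalar Gaussian latent variable, and it is exactly $n^{-1/4}$ without representativeness. We also find the minimax rate for unequal treatment and outcome errors.

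## 1. Introduction

Genomic studies measure thousands of outcomes on units that differ in batch, cell cycle and other unrecorded ways. Data integration methods summarize this heterogeneity by an embedding, often computed from control outcomes that the treatment does not affect directly (Gagnon-Bartsch and Speed, 2012; Wang et al., 2017). The embedding then enters the analysis as a covariate. Since it is never exact, one needs to know how accurate it must be for the resulting tests to be valid.

Formally, let $Y\in\mathbb R^p$ be the outcomes, $X\in\mathbb R^d$ the covariate of interest and $U$ the latent vector. Du et al. (2024) target the projected direct effects
$$
\beta_j=\mathbb E[\operatorname{Cov}(X\mid U)]^{-1}\,\mathbb E[\operatorname{Cov}(X,Y_j\mid U)]. \tag{1}
$$
They estimate an embedding $\hat U$ from a set $\mathcal C$ of surrogate controls and use it in the double residual regression of Robinson (1988). When $\hat U$ has $L_2$ error $\ell$, their Theorem 2 bounds the bias by $O(\ell)$. Their Theorem 3 and Corollary 1 then give inference on $\beta_j$ if $\ell=o(n^{-1/2})$ and the nuisance regressions have errors $o_P(n^{-1/4})$.

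Known arguments relax the first condition to $\ell=o(n^{-1/4})$, because omitted-variable bias is a product of two errors (Chernozhukov et al., 2021). This is also the requirement in factor-augmented regression (Bai and Ng, 2006), and product-rate conditions remain in recent work on learned representations (Aradillas Fernandez et al., 2026; Shimizu, 2026). With one outcome, and with only the sizes of the errors known, the product cannot be improved in general (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Appendix A reviews related work.

In this paper, we use the many outcomes to go past the product rate. The bias of each outcome is the inner product of its own regression error with one vector, the regression error of the treatment. A control has no direct effect, so its estimated effect is a noisy observation of this linear functional. With $q$ such observations, we remove most of the bias for other outcomes. The table compares the requirements; the last column counts only the embedding requirement and holds out half of the controls in the last row.

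| Guarantee | Embedding error | Nuisance errors | Controls needed if $\ell\asymp\lvert\mathcal C\rvert^{-1/2}$ |
|---|---|---|---|
| Du et al. (2024) | $o(n^{-1/2})$ | $o(n^{-1/4})$ | $\gg n$ |
| Product-rate theory | $o(n^{-1/4})$ | $o(n^{-1/4})$ | $\gg n^{1/2}$ |
| Corollary 1(ii) below | $o\{(q/n)^{1/4}\}$ | $o\{(q/n)^{1/4}\}$ | $\gg n^{1/3}$ |

The paper contains three results. First, we give a finite-sample linear expansion around the true effect (1) for a closed-form correction of the two-step estimator, with arbitrary embeddings and learners. Second, we show that representative controls yield oracle inference and average type-I error control at the accuracy in the last row. Third, we determine the minimax rate and a necessary and sufficient condition for the oracle expansion. Representativeness is an additional assumption, and the lower bounds show that no gain over the product rate is possible if it is simply dropped.

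## 2. Post-integrated inference with held-out controls

### 2.1. Projected direct effects and surrogate controls

Split the controls as $\mathcal C=\mathcal C_0\cup\mathcal H$. The set $\mathcal C_0$ is used for the embedding, and $\mathcal H$, of size $q\le n$, is held out. The index $j$ always denotes a primary outcome in $\mathcal C^c$. Define
$$
\pi(U)=\mathbb E[X\mid U],\quad \mu_k(U)=\mathbb E[Y_k\mid U],\quad e=X-\pi(U),\quad \varepsilon_k=Y_k-\mu_k(U)-\beta_k^\top e,
$$
and put $\Sigma=\mathbb E[ee^\top]$ and $\varphi_j=e\varepsilon_j$. By (1), $\mathbb E\varphi_j=0$.

If $U$ were observed, $\Sigma^{-1}\varphi_j$ would be the nonparametric efficient influence function (Vansteelandt and Dukes, 2022; Du et al., 2024). For an estimator $\hat\beta_j$, define the remainder $\xi_j$ by
$$
\sqrt n(\hat\beta_j-\beta_j)=\sqrt n\,\Sigma^{-1}\mathbb P_n\varphi_j+\xi_j. \tag{2}
$$
We say that $\hat\beta_j$ has the *oracle expansion* if $\xi_j=o_P(1)$.

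**Assumption 1 (Surrogate controls).** The vectors $(X_i,U_i,Y_i)$, $i\le n$, are i.i.d. Given $U$, the three blocks $Y_{\mathcal C_0}$, $Y_{\mathcal H}$ and $(X,Y_{\mathcal C^c})$ are independent. The embeddings $\hat U_i$ and the fitted regression functions $\hat\pi,\hat\mu_k$ depend only on an independent training sample and on $Y_{1,\mathcal C_0},\dots,Y_{n,\mathcal C_0}$.

Thus $\beta_k=0$ for $k\in\mathcal C$. The causal order of $X$ and $U$ is unrestricted, and the embedding may be fitted on the units used for inference.

**Assumption 2 (Regularity conditions).** For constants $\sigma,M>0$, we have $\Sigma\succeq\sigma I_d$, $\|\beta_j\|\le M$ and, almost surely,
$$
\mathbb E[\|e\|^8+|\varepsilon_j|^8\mid U]\le M,\qquad 
\mathbb E[\exp(w^\top\varepsilon_{\mathcal H})\mid U]\le\exp(M\|w\|^2)\quad(w\in\mathbb R^q).
$$
The off-diagonal part of $\operatorname{Cov}(\varepsilon_{\mathcal H}\mid U)$ has operator norm at most $\nu$.

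Conditionally uncorrelated controls have $\nu=0$. Noise variances may vary with the outcome and with $U$, and the primary outcomes may depend on each other arbitrarily.

### 2.2. Spectral correction of the double residual regression

Let $A\in\mathbb R^{n\times d}$ have rows $X_i-\hat\pi(\hat U_i)$, and let $R_k\in\mathbb R^n$ have entries $Y_{ik}-\hat\mu_k(\hat U_i)$. The *total errors*, which combine embedding and nuisance errors, are
$$
\rho_i=\pi(U_i)-\hat\pi(\hat U_i),\qquad s_{ik}=\mu_k(U_i)-\hat\mu_k(\hat U_i)-\beta_k^\top\rho_i .
$$
Stacking over units gives
$$
A=e+\rho,\qquad R_k=A\beta_k+\varepsilon_k+s_k. \tag{3}
$$
Let $R,S\in\mathbb R^{n\times q}$ have columns $R_k$ and $s_k$ for $k\in\mathcal H$. Write $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n=n^{-1/2}\|x\|_F$.

The bias of the uncorrected regression comes from $\rho^\top s_j/n$. Algorithm 1 subtracts from $A$ a combination of the control residuals, chosen so that the remaining error is nearly orthogonal to the columns of $S$.

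> **Algorithm 1 (Post-integrated inference with held-out controls).**
>
> *Input:* residuals $A$, $R$, $R_j$ and a threshold $\lambda>0$.
>
> 1. Let $B$ be $R^\top R/n$ with its diagonal set to zero. Denote its eigenvalues and orthonormal eigenvectors by $(\omega_l,v_l)$.
> 2. Set $\Omega=\sum_{l:\omega_l>\lambda}\omega_l^{-1}v_lv_l^\top$ and $W=R\Omega R^\top/n$.
> 3. Compute $\hat\Sigma=A^\top(I-W)A/n$ and $\hat\beta_j=\hat\Sigma^{-1}A^\top(I-W)R_j/n$.
> 4. Compute $\hat V_j=\hat\Sigma^{-1}\{n^{-1}\sum_iA_iA_i^\top(R_{ij}-\hat\beta_j^\top A_i)^2\}\hat\Sigma^{-1}$.
>
> *Output:* Wald intervals and tests based on $\hat\beta_j$ and $\hat V_j/n$.

One eigendecomposition serves all primary outcomes. The choice $\lambda=\infty$ gives $W=0$ and the estimator of Du et al. (2024).

**Remark 1 (Deleting the diagonal).** The columns of $R$ are mostly noise, so an ordinary regression on them is strongly attenuated. Deleting the diagonal removes the noise variances. As a result, $W$ is not a projection, and its norm can be of order $1/\lambda$.

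## 3. Statistical properties with inaccurate embeddings

### 3.1. Bias of main effects

We first relate the total errors to the embedding error. Suppose $\hat U=\hat f_e(Y_{\mathcal C_0})$ for a map fitted on the training sample. Population quantities are then conditional on that sample. Put
$$
\ell=\inf_g\|U-g(\hat U)\|_{L_2},
$$
and let $\tilde\beta_j$ be (1) with $\hat U$ in place of $U$. The dimensions of $U$ and $\hat U$ may differ, and any invertible reparametrization of $U$ may be used.

**Lemma 1 (Second-order bias).** Under Assumptions 1 and 2, if $\pi$ and all $\mu_k$, $k\notin\mathcal C_0$, are $L$-Lipschitz, then for these $k$,
$$
\|\pi(U)-\mathbb E[X\mid\hat U]\|_{L_2}\vee\|\mu_k(U)-\mathbb E[Y_k\mid\hat U]\|_{L_2}\le L\ell,
$$
and $\max_j\|\tilde\beta_j-\beta_j\|\le\sigma^{-1}(1+M)L^2\ell^2$.

This is the known product formula for omitted-variable bias, and it serves as our benchmark. Du et al. impose the Lipschitz condition on $\pi$ and $\mathbb E[Y_j\mid X,U]$. For null and partially linear outcomes, their condition implies that $\mu_j$ is Lipschitz.

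To improve on Lemma 1, the controls must carry information about $s_j$. One way to express this is to regard the outcomes as drawn from a population of genes. The law of the data is then random, and (1) and Assumptions 1 and 2 are read conditionally on the draw. Let $\mathcal G$ be generated by this draw, the training sample with its latent variables, and $(U_i,Y_{i,\mathcal C_0})_{i\le n}$. All total errors are $\mathcal G$-measurable.

**Assumption 3 (Representative controls).** There are a constant $\kappa\ge1$ and a $\sigma$-field $\mathcal T\subseteq\mathcal G$ such that, conditionally on $\mathcal T$:

(i) the vectors $s_k$, $k\in\mathcal H$, are i.i.d. with some law $Q$;

(ii) $s_j$ is independent of $(\rho,S,R)$, and its law is at most $\kappa Q$.

The law $Q$ is arbitrary, so $S$ may have full rank. Nothing is assumed about how $\rho$ relates to the controls. The next lemma shows that the assumption is compatible with any learner.

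**Lemma 2 (Randomly drawn outcomes).** Draw independent types $\theta_k\sim\Pi$ for $k\in\mathcal H$ and $\theta_j\sim\Pi'\le\kappa\Pi$. Under Assumption 1, suppose that:

(i) the law of $(X,U,Y_{\mathcal C_0})$ does not depend on the types;

(ii) given these variables and the types, the variables $Y_k-\beta_k^\top X$, $k\in\mathcal H\cup\{j\}$, are independent with laws $F(\cdot\mid\theta_k,U)$ for a common kernel $F$;

(iii) the training units are i.i.d. from the same model, and the embeddings and $\hat\pi$ use no outcomes outside $\mathcal C_0$;

(iv) $\hat\mu_k=\mathcal L(Y_k-\hat\gamma_k^\top X)+\hat\gamma_k^\top\hat\pi$, where $\hat\gamma_k$ is the least squares coefficient of $Y_k$ on $X$ in the training sample, assumed unique, and $\mathcal L$ is any algorithm that regresses its argument on the training embeddings.

Then Assumption 3 holds.

### 3.2. Semiparametric inference beyond the product rate

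For deterministic $a,b>0$, define the event
$$
\mathcal E_j=\Big\{\|\rho\|_n\le a,\ \max_{k\in\mathcal H\cup\{j\}}\|s_k\|_n\le b\Big\}.
$$
Put
$$
\zeta=\sqrt{q/n},\qquad \bar b^2=\frac1q\sum_{k\in\mathcal H}\|s_k\|_n^2,\qquad 
\Lambda_j=\min_{v\in\mathbb R^q}\big\{\|s_j-Sv\|_n+\sqrt\lambda\,\|v\|\big\}\le\|s_j\|_n .
$$
Let $\chi_j=0$ if $\operatorname{Cov}(X,Y_j\mid U)=\operatorname{Cov}(X\mid U)\beta_j$ almost surely, and $\chi_j=1$ otherwise. We have $\chi_j=0$ under the partially linear model $\mathbb E[Y_j\mid X,U]=\beta_j^\top X+h_j(U)$. This includes every outcome whose conditional mean does not depend on $X$.

**Theorem 1 (Linear expansion around the true effect).** Suppose Assumptions 1 and 2 hold, and let $\eta\in(0,1)$. There are constants $K=K(d,M)\ge1$ and $C=C(\eta,d,\sigma,M)$ such that the following hold whenever
$$
\lambda\ge K(b^2+\zeta+\nu),\qquad a+b+q^{-1}\le1/C .
$$

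(i) For each $j$, with probability at least $\mathbb P(\mathcal E_j)-\eta$,
$$
\|\xi_j\|\le C\Big\{\frac1{\sqrt n}+\frac{a+b}{\sqrt{\lambda\wedge1}}\Big\}+C\sqrt n\,\big(a\Lambda_j+\chi_j\bar b^2\big). \tag{4}
$$

(ii) Under Assumption 3, statement (i) holds with $\Lambda_j$ replaced by $\sqrt{\lambda/q}$, and with $C$ depending also on $\kappa$.

(iii) Suppose $\log p\le q/2$, and that $e$ and each $\varepsilon_j$ satisfy the sub-Gaussian bound of Assumption 2. After its first term is multiplied by $\log(2p)$, (4) holds for all $j$ simultaneously with probability at least $\mathbb P(\cap_j\mathcal E_j)-\eta$.

For $\lambda=\infty$, statement (i) holds with $\Lambda_j=\|s_j\|_n$ and without the term in $\chi_j$, provided only that $a+b+n^{-1}\le1/C$.

To read the bound, take $a=b=\delta\le\sqrt\zeta$, $\chi_j=0$ and $\lambda\asymp\zeta$. Part (ii) gives
$$
\xi_j=O_P\{n^{-1/2}+\delta(n/q)^{1/4}\},
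$$
whereas the uncorrected estimator has a remainder as large as $\sqrt n\,\delta^2$. Part (i) gives the same gain for fixed outcomes whenever $s_j=Sv$ with $\|v\|=O(q^{-1/2})$.

We next express the result in terms of embedding and nuisance errors. Set
$$
\delta_n=\ell+\|\hat\pi(\hat U)-\mathbb E[X\mid\hat U]\|_{L_2}+\max_{k\in\mathcal H\cup\{j\}}\|\hat\mu_k(\hat U)-\mathbb E[Y_k\mid\hat U]\|_{L_2}.
$$

**Assumption 4 (Lipschitzness and consistency).** The maps $\hat f_e,\hat\pi,\hat\mu_k$ depend only on the training sample. The functions $\pi,\mu_k$ are $L$-Lipschitz, $\operatorname{Var}(\varphi_j)\succeq\sigma I_d$, and
$$
\|\pi(U)-\hat\pi(\hat U)\|_{L_4}+\max_{k\in\mathcal H\cup\{j\}}\|\mu_k(U)-\hat\mu_k(\hat U)\|_{L_4}=o_P(1).
$$

For uniformly bounded functions, the last condition follows from $\delta_n=o_P(1)$.

**Corollary 1 (Oracle inference).** Suppose Assumptions 1, 2 and 4 hold, $q\to\infty$ and $\nu\le\zeta$. Take $\lambda=K'\zeta$ for a constant $K'\ge3K$. Assume one of the following:

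(i) $\delta_n=o_P(n^{-1/4})$;

(ii) Assumption 3 holds, $\chi_j=0$, and $\delta_n=o_P\{(q/n)^{1/4}\}$.

Then $\xi_j=o_P(1)$, and $\sqrt n\,\hat V_j^{-1/2}(\hat\beta_j-\beta_j)\to\mathcal N_d(0,I_d)$ in distribution.

The same estimator covers both cases, so the product-rate guarantee survives when the controls are not representative. In case (ii), the nuisance rate $n^{-s/(2s+r)}$ for $s$-smooth functions of an $r$-dimensional embedding suffices once $q\gg n^{(r-2s)/(r+2s)}$. The usual restriction $s>r/2$ therefore disappears.

**Proposition 1 (Multiple hypothesis testing).** Let $\mathcal N_p$ be a set of primary outcomes that are independent given $(X,U)$ and satisfy $\mathbb E[Y_j\mid X,U]=\mu_j(U)$. Suppose $|\mathcal N_p|\to\infty$ and the conditions of Corollary 1 hold along every sequence $j_n\in\mathcal N_p$. Then the proportion of $\mathcal N_p$ rejected by level-$\alpha$ Wald tests converges to $\alpha$ in probability.

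### 3.3. Optimality

Let $d=1$ and consider one primary outcome. A *specification* consists of the law of the data, possibly drawn at random, together with the embedding and the fitted functions. Let $\mathcal P(a,b)$ contain all specifications that satisfy Assumptions 1–3 with $\sigma=\kappa=1$, $\nu=\chi_j=0$ and a fixed, sufficiently large $M$, and for which $\mathbb P(\mathcal E_j)\ge1-1/n$. An estimator may use all observed variables on the $n$ units and on at most $n$ training units, as well as the fits and the values $a,b$. Define
$$
\Delta=\frac{ab}{\sqrt q}+a\min\{b,(nq)^{-1/4}\}.
$$

**Theorem 2 (Minimax rate and sharp threshold).** Let $n\to\infty$, $1\le q\le n$ and $a,b\to0$.

(i) The minimax rate over $\mathcal P(a,b)$ is $n^{-1/2}+\Delta$. For every $\eta>0$, there are an estimator and a constant $C$ with
$$
\limsup_n\sup_{\mathcal P(a,b)}\mathbb P\{|\hat\beta_j-\beta_j|>C(n^{-1/2}+\Delta)\}\le\eta .
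$$
For an absolute constant $c>0$, every estimator satisfies
$$
\liminf_n\sup_{\mathcal P(a,b)}\mathbb P\{|\hat\beta_j-\beta_j|\ge c(n^{-1/2}+\Delta)\}\ge1/8 .
$$

(ii) Some estimator has the oracle expansion uniformly over $\mathcal P(a,b)$ if and only if $\sqrt n\,\Delta\to0$.

(iii) When $a=b$, this condition is $a=o\{(q/n)^{1/4}\}$. It is necessary even if $U$ is scalar Gaussian, $\pi$ and the $\mu_k$ are linear and 2-Lipschitz, the regressions on $\hat U$ are known exactly, and $\ell=a/2$.

(iv) If Assumption 3 is removed from the definition of $\mathcal P(a,b)$, then (i) and (ii) hold with $\Delta$ replaced by $ab$.

For $a=b=\delta$, the rate is $n^{-1/2}+\delta^2/\sqrt q$, because $2\delta(nq)^{-1/4}\le n^{-1/2}+\delta^2/\sqrt q$. Representative controls thus divide the product of errors by $\sqrt q$. The first term of $\Delta$ comes from directions of confounding that $q$ controls do not span. The second comes from a common factor that is too weak to detect with $n$ units.

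## 4. Discussion

Controls that are spent on the embedding reduce $\ell$, while controls that are held out reduce the effect of all remaining errors, including those of the learners. Splitting them evenly changes each count only by a factor of two.

The improvement has limits. Theorem 1(ii) is a statement about one outcome at a time, with probability taken also over the draw of outcomes. Simultaneous statements rest on the quantities $\Lambda_j$. Controls chosen for their low variability may not be representative. If effects vary with $U$, so that $\chi_j=1$, our guarantee for (1) remains at $n^{-1/4}$. We treat only the identity link. Finally, the lower bounds concern a class described by the sizes of the errors, and a parametric factor model or many further outcomes could supply more information.

## Supplement

The appendices after the references contain the review of related work and all proofs.

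---

# Supplementary material

**Outline.** Appendix A reviews related work. Appendix B proves Lemmas 1 and 2. Appendix C proves Theorem 1, Corollary 1 and Proposition 1, followed by two auxiliary lemmas. Appendix D proves Theorem 2.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a square matrix $G$, $\operatorname{diag}G$ is its diagonal part and $\operatorname{off}G=G-\operatorname{diag}G$. The matrix $\varepsilon=R-S$ contains the noise of the held-out controls. We write $\lambda_1=\lambda\wedge1$, so that $\lambda_1\ge\zeta$ under the conditions of Theorem 1. The constant $C$ may change between lines.

## A. Related work

**Inference with estimated embeddings.** Double machine learning requires the product of the nuisance errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018). Feng (2020) combines doubly robust scores with local principal components in nonlinear factor models. Higher-order corrections can improve on the product by using smoothness or a likelihood (Robins et al., 2008; Bonhomme et al., 2024). Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the black-box theory by separating approximation error from stochastic error, for one outcome with observed covariates. Our gain comes from the other outcomes, and it also applies to errors that no function of $\hat U$ can remove.

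**Confounder adjustment with control outcomes.** The closest methods are those for linear factor models. The inverse methods of Gagnon-Bartsch et al. (2013) use control genes to weight a regression, as Algorithm 1 does. The idea of controls that represent other genes appears there and in Gao and Zhao (2023). Wang et al. (2017) prove oracle efficiency with a fixed number of strong factors. McKennan and Nicolae (2019) correct attenuation for a fixed number of weaker factors with separated eigenvalues, when $p>n$. Proximal methods use completeness or rank conditions (Miao et al., 2018; Deaner, 2021). These assumptions need not hold for the errors of a black-box fit, whose spectrum is arbitrary.

**Techniques.** Diagonal deletion is an established device in spectral estimation (Florescu and Perkins, 2016; Abbe et al., 2022), as is spectral thresholding with noisy regressors (Agarwal et al., 2021). The passage from controls to a primary outcome uses the standard Rademacher argument for linear classes (Bartlett and Mendelson, 2002). The lower bounds use Le Cam's two-point method.

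## B. Main effects with estimated embeddings

### B.1. Proof of Lemma 1

Assumption 1 gives $\mathbb E[X\mid\hat U]=\mathbb E[\pi(U)\mid\hat U]$. Let $U'$ be a conditionally independent copy of $U$ given $\hat U$. For every $g$,
$$
\mathbb E\|\pi(U)-\mathbb E[X\mid\hat U]\|^2=\tfrac12\mathbb E\|\pi(U)-\pi(U')\|^2\le\tfrac{L^2}2\mathbb E\|U-U'\|^2\le L^2\mathbb E\|U-g(\hat U)\|^2 .
$$
The same argument applies to $\mu_k$.

Now use (3) for one unit, with the exact regressions on $\hat U$ as fits. Both $e$ and $\varepsilon_j$ have mean zero given $(U,\hat U)$, and $\mathbb E[e\varepsilon_j]=0$. Hence
$$
\tilde\beta_j-\beta_j=(\Sigma+\mathbb E[\rho\rho^\top])^{-1}\mathbb E[\rho s_j].
$$
Since $\|\rho\|_{L_2}\le L\ell$ and $\|s_j\|_{L_2}\le(1+M)L\ell$, the Cauchy–Schwarz inequality completes the proof. ∎

### B.2. Proof of Lemma 2

Let $\mathcal T$ be generated by $(X,U,Y_{\mathcal C_0})$ in the training sample and by $(U_i,Y_{i,\mathcal C_0})_{i\le n}$. Put $Y_k^0=Y_k-\beta_k^\top X$, and let $\hat\gamma_k^0=\hat\gamma_k-\beta_k$ be its least squares coefficient. Then
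$$
\hat\mu_k-\beta_k^\top\hat\pi=\mathcal L(Y_k^0-\hat\gamma_k^{0\top}X)+\hat\gamma_k^{0\top}\hat\pi,\qquad 
\mu_k(u)-\beta_k^\top\pi(u)=\int y\,F(dy\mid\theta_k,u).
$$
Let $O_k$ consist of $\theta_k$ and the values of $Y_k^0$ in both samples. Given $\mathcal T$, each $s_k$ is the same function of $O_k$, the matrix $R$ is a function of $(O_k)_{k\in\mathcal H}$, and $\rho$ is fixed. The $O_k$ are conditionally independent. They have a common law for $k\in\mathcal H$, and the law of $O_j$ is at most $\kappa$ times that law. ∎

## C. Semiparametric inference beyond the product rate

### C.1. Proof of Theorem 1

We may assume $a,b\le1$. By (3), whenever $\hat\Sigma$ is invertible,
$$
\hat\Sigma\sqrt n(\hat\beta_j-\beta_j)=\sqrt n\,\mathbb P_n\varphi_j+T_1+T_2+T_3, \tag{S1}
$$
where
$$
T_1=-\frac{e^\top W\varepsilon_j}{\sqrt n},\qquad
T_2=\frac{\rho^\top(I-W)\varepsilon_j+e^\top(I-W)s_j}{\sqrt n},\qquad
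T_3=\frac{\rho^\top(I-W)s_j}{\sqrt n}.
$$
Let $P$ project onto the span of $s_j$ and the columns of $\rho$ and $S$. It is $\mathcal G$-measurable and has rank at most $2q+d$. In Parts (1)–(3), we work on the intersection of $\mathcal E_j$ and the event of Lemma C1. There the conclusions of Lemma C2 hold. The exceptional probability $4\exp(-q)$ is at most $\eta/4$ when $q\ge C$.

**Part (1) Controlling the stochastic terms.** Condition on $\mathcal G$ and $R$. Then $W,\rho,s_j$ are fixed. By Assumption 1, the pairs $(e_i,\varepsilon_{ij})$ are independent, with the same laws as given $U_i$. They are centred and have bounded fourth moments. Moreover, $\|\mathbb E[e_i\varepsilon_{ij}\mid U_i]\|\le C\chi_j$.

For independent centred pairs $(x_i,y_i)$ and symmetric $W$, the variables $W_{ii}x_iy_i$ and $W_{il}(x_iy_l+x_ly_i)$, $i<l$, are pairwise uncorrelated. Thus $\operatorname{Var}(x^\top Wy)\le C\|W\|_F^2$. As $W$ is positive semidefinite, Lemma C2(iii) shows that each coordinate of $T_1$ has
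$$
|\text{conditional mean}|\le\frac{C\chi_j\operatorname{tr}W}{\sqrt n}\le C\sqrt n\,\chi_j\bar b^2,\qquad 
\text{conditional variance}\le\frac{Cb^2}{\lambda_1}.
$$
By Lemma C2(i), the conditional second moment of $T_2$ is at most
$$
C\{\|(I-W)\rho\|_n^2+\|(I-W)s_j\|_n^2\}\le C(a^2+b^2)/\lambda_1 .
$$
Chebyshev's inequality gives, outside an event of probability $\eta/4$,
$$
\|T_1+T_2\|\le C(a+b)\lambda_1^{-1/2}+C\sqrt n\,\chi_j\bar b^2 . \tag{S2}
$$

**Part (2) Controlling the bias term.** Let $x$ be a column of $\rho$ and put $g=(I-W)x$. Lemma C2(i) and (ii) give
$$
\|Pg\|_n\le a,\qquad \sum_{k\in\mathcal H}\langle g,s_k\rangle_n^2\le9\lambda a^2 . \tag{S3}
$$
For every $v\in\mathbb R^q$, the vector $s_j-Sv$ lies in the range of $P$. Hence
$$
|\langle g,s_j\rangle_n|\le a\|s_j-Sv\|_n+3a\sqrt\lambda\,\|v\|.
$$
The corresponding coordinate of $T_3$ is $\sqrt n\langle g,s_j\rangle_n$, so $\|T_3\|\le C\sqrt n\,a\Lambda_j$.

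**Part (3) Combining the bounds.** Expand
$$
\hat\Sigma=\frac{e^\top e}n-\frac{e^\top We}n+\frac{e^\top(I-W)\rho+\rho^\top(I-W)e}n+\frac{\rho^\top(I-W)\rho}n .
$$
The first term has mean squared distance at most $C/n$ from $\Sigma$. The matrix $e^\top We/n$ is positive semidefinite, with conditional expected trace at most $C\operatorname{tr}(W)/n\le Cb^2$. The third term has conditional second moment at most $Ca^2/(n\lambda_1)\le Ca^2$. The last has norm at most $a^2$, by Lemma C2(i). Also $\mathbb E\|\sqrt n\,\mathbb P_n\varphi_j\|^2\le C$.

Therefore, outside an event of probability $\eta/4$,
$$
\|\hat\Sigma-\Sigma\|\le C(n^{-1/2}+a+b),\qquad\|\sqrt n\,\mathbb P_n\varphi_j\|\le C .
$$
Since $n\ge q$, the first bound is at most $\sigma/2$ when $a+b+q^{-1}$ is small enough. Then (S1) gives
$$
\xi_j=(\hat\Sigma^{-1}-\Sigma^{-1})\sqrt n\,\mathbb P_n\varphi_j+\hat\Sigma^{-1}(T_1+T_2+T_3),
$$
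which proves (i). If $W=0$, the auxiliary lemmas are not needed, $T_1=0$ and $\|T_3\|\le\sqrt n\,a\|s_j\|_n$. This proves the statement for $\lambda=\infty$.

**Part (4) Representative controls.** For (ii), it suffices to replace the bound of Part (2). Given $\mathcal T$, draw $s_k'$, $k\in\mathcal H$, independently from $Q$ and independently of everything else. For $s\in\mathbb R^n$ and $t>0$, put
$$
\bar s=s\,1\{\|s\|_n\le b\},\qquad \phi(z)=1\wedge(|z|/t).
$$
Let $\mathcal E=\{\|\rho\|_n\le a,\ \max_{k\in\mathcal H}\|s_k\|_n\le b\}$. Both $g$ and $\mathcal E$ are determined by $(\rho,S,R)$. Assumption 3 therefore yields
$$
\mathbb P(\mathcal E_j,\ |\langle g,s_j\rangle_n|>t)\le\kappa\,\mathbb E\Big[1_{\mathcal E}\,\frac1q\sum_k\phi(\langle g,\bar s_k'\rangle_n)\Big]. \tag{S4}
$$

Let $P'$ project onto the span of the $s_k'$ and the columns of $\rho$ and $S$. Adding the $s'_k$ to $\mathcal G$ does not change the conditional law of $\varepsilon$. So Lemmas C1 and C2 apply to $P'$, and (S3) holds with $P'$ on $\mathcal E$, outside an event of probability $4\exp(-q)$. There $f=P'g$ has $\|f\|_n\le a$, and it has the same inner products as $g$ with every $\bar s_k$ and $\bar s_k'$. Thus, by (S3) and the Cauchy–Schwarz inequality,
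$$
\frac1q\sum_k\phi(\langle g,\bar s_k'\rangle_n)\le\frac{3a}t\sqrt{\frac\lambda q}+\Xi,
$$
where
$$
\Xi=\sup_{\|f\|_n\le a}\Big|\frac1q\sum_k\{\phi(\langle f,\bar s_k'\rangle_n)-\phi(\langle f,\bar s_k\rangle_n)\}\Big| .
$$

Let $\varsigma_k$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$
\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_k\varsigma_k\phi(z_k)\Big|\le\frac2t\,\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_k\varsigma_kz_k\Big|
$$
for bounded $\mathcal Z\subset\mathbb R^q$ and any $(1/t)$-Lipschitz $\phi$ with $\phi(0)=0$. The $2q$ truncated vectors are i.i.d. given $\mathcal T$. Symmetrization and contraction therefore give
$$
\mathbb E\,\Xi\le\frac{4a}{tq}\,\mathbb E\Big\|\sum_k\varsigma_k\bar s_k\Big\|_n\le\frac{4ab}{t\sqrt q}.
$$
Since $b^2\le\lambda$, the right side of (S4) is at most $\kappa\{4\exp(-q)+7at^{-1}\sqrt{\lambda/q}\}$. Take $t=Ca\sqrt{\lambda/q}$ and sum over the $d$ columns of $\rho$. Then $\|T_3\|\le C\sqrt n\,a\sqrt{\lambda/q}$ on $\mathcal E_j$, outside an event of probability $\eta/4$. This proves (ii).

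**Part (5) Uniformity over outcomes.** Apply Lemma C1 to the projection for each $j$. The total exceptional probability is at most $4p\exp(-q)\le4\exp(-q/2)$.

For a vector $z$ with independent, centred, uniformly sub-Gaussian coordinates, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) implies
$$
\mathbb P(|z^\top Wz-\mathbb Ez^\top Wz|>Ct\|W\|_F)\le2\exp(-t)\qquad(t\ge1).
$$
It applies conditionally to $T_1$ through the identity $4x^\top Wy=(x+y)^\top W(x+y)-(x-y)^\top W(x-y)$. The term $T_2$ is conditionally sub-Gaussian with scale $C(a+b)\lambda_1^{-1/2}$, and the summands of $\mathbb P_n\varphi_j$ are sub-exponential.

Hence the first term of (S2) and the bound on $\sqrt n\,\mathbb P_n\varphi_j$, each multiplied by $t$, are valid outside probability $C\exp(-t)$. The event for $\hat\Sigma$ does not depend on $j$. A union bound with $t=C\log(2p)$ proves (iii). ∎

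### C.2. Proofs of Corollary 1 and Proposition 1

**Part (1) The remainder.** Condition on the training sample and the draw of outcomes, so that the rows are i.i.d. Lemma 1 bounds $\|\rho\|_{L_2}$ and each $\|s_k\|_{L_2}$ by $C\delta_n$. By Markov's inequality, $\|\rho\|_n$, $\|s_j\|_n$ and $\bar b$ are $O_P(\delta_n)$. Moreover,
$$
\mathbb E\max_{k\in\mathcal H\cup\{j\}}\big(\|s_k\|_n^2-\|s_k\|_{L_2}^2\big)^2\le\frac{q+1}n\max_k\|s_k\|_{L_4}^4=o_P(\zeta^2).
$$
In both cases $\delta_n^2=o_P(\zeta)$, so $\max_k\|s_k\|_n^2=o_P(\zeta)$. We can therefore choose deterministic $a,b=o(\sqrt\zeta)$ with $\mathbb P(\mathcal E_j)\to1$. In case (i) we can also take $a=o(n^{-1/4})$.

Theorem 1 now applies, and the first term of (4) tends to zero. In case (i), $\sqrt n(a\|s_j\|_n+\bar b^2)=o_P(1)$. In case (ii), $\sqrt n\,a\sqrt{\lambda/q}=a\sqrt{K'/\zeta}\to0$. Thus $\xi_j=o_P(1)$.

**Part (2) Studentization.** The fourth moments of $\varphi_j$ are bounded, so Lyapunov's theorem applies to (2), conditionally on the draw of outcomes. By (3),
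$$
R_j-A\hat\beta_j-\varepsilon_j=s_j-A(\hat\beta_j-\beta_j).
$$
This vector and $A-e=\rho$ are $o_P(1)$ in empirical $L_4$ norm, by Assumption 4 and Part (1). Hölder's inequality shows that the middle factor of $\hat V_j$ is $\mathbb P_n\varphi_j\varphi_j^\top+o_P(1)$. By Chebyshev's inequality, this equals $\operatorname{Var}(\varphi_j)+o_P(1)$. Also $\hat\Sigma-\Sigma=o_P(1)$. The eigenvalues of $\Sigma$ and $\operatorname{Var}(\varphi_j)$ are bounded above and away from zero, so Corollary 1 follows.

**Part (3) Average type-I error.** For distinct $j,k\in\mathcal N_p$, conditioning on $(X,U)$ gives $\mathbb E[\varphi_j\varphi_k^\top]=0$. Along any sequence of such pairs, the two studentized estimates therefore converge jointly to independent standard normal vectors. Hence the rejection probabilities tend to $\alpha$ and the pairwise rejection probabilities tend to $\alpha^2$, both uniformly. The rejected proportion has mean tending to $\alpha$ and variance tending to zero. ∎

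### C.3. Auxiliary lemmas

**Lemma C1 (Noise of the controls).** Suppose Assumptions 1 and 2 hold. Let $P$ be a $\mathcal G$-measurable orthogonal projection of rank at most $2q+d$, and put $\Gamma=n^{-1}\sum_i\operatorname{Cov}(\varepsilon_{i,\mathcal H}\mid U_i)$. There is $C_0=C_0(d,M)$ such that, with probability at least $1-4\exp(-q)$,
$$
\|\varepsilon^\top\varepsilon/n-\Gamma\|\le C_0\zeta,\qquad n^{-1/2}\|P\varepsilon\|\le C_0\zeta . \tag{S5}
$$

*Proof.* Given $\mathcal G$, the rows of $\varepsilon$ are independent, centred and sub-Gaussian. For a unit vector $w$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$
\mathbb P\{|w^\top(\varepsilon^\top\varepsilon/n-\Gamma)w|>t\mid\mathcal G\}\le2\exp\{-cn(t^2\wedge t)\},
$$
with $c=c(M)>0$. For a unit vector $u$ in the range of $P$, Chernoff's bound gives
$$
\mathbb P(|u^\top\varepsilon w|>t'\mid\mathcal G)\le2\exp\{-t'^2/(4M)\}.
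$$

The unit sphere in dimension $k$ has a $1/4$-net with at most $9^k$ points. Each of the two operator norms is at most twice the maximum of the corresponding form over such nets. Take $t=C\zeta$ and $t'=C\sqrt q$. Since $\zeta\le1$, union bounds over $9^q$ and $9^{3q+d}$ points prove the claim. ∎

**Lemma C2 (Properties of the correction).** Let $P$ be an orthogonal projection with $PS=S$. Suppose (S5) holds and $\max_{k\in\mathcal H}\|s_k\|_n\le b\le1$. If $K=K(d,M)$ is large enough and $\lambda\ge K(b^2+\zeta+\nu)$, then:

(i) $\|P(I-W)P\|\le1$ and $\|(I-W)P\|\le C\lambda_1^{-1/2}$;

(ii) $\|n^{-1/2}S^\top(I-W)P\|\le3\sqrt\lambda$;

(iii) $\operatorname{tr}(W)/n\le C\bar b^2$ and $\|W\|_F^2/n\le C\bar b^2/\lambda_1$.

*Proof.* **Part (1) Decomposition of $B$.** Put $G=R^\top R/n$ and $T=n^{-1/2}PR$. Since $\zeta^2\le\zeta\le\lambda/K$, for large $K$,
$$
\|T-n^{-1/2}S\|\le C_0\zeta\le\sqrt\lambda/5 . \tag{S6}
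$$
As $(I-P)R=(I-P)\varepsilon$, we have $G=T^\top T+\Gamma+F$, where
$$
F=(\varepsilon^\top\varepsilon/n-\Gamma)-\varepsilon^\top P\varepsilon/n,\qquad\|F\|\le C\zeta .
$$
Also $\|\operatorname{diag}(T^\top T)\|\le2b^2+2C_0^2\zeta^2$ and $\|\Gamma\|\le2M$. Hence $\|\operatorname{diag}G\|\le C$. Deleting the diagonal gives, for large $K$,
$$
B=T^\top T+D,\qquad D=\operatorname{off}\Gamma+\operatorname{off}F-\operatorname{diag}(T^\top T),\qquad\|D\|\le\lambda/2 . \tag{S7}
$$

**Part (2) Proof of (i).** Let $J=B\Omega$ be the projection onto the retained eigenvectors. Since $\|\Omega\|\le1/\lambda$,
$$
\|T\Omega^{1/2}\|^2=\|J-\Omega^{1/2}D\Omega^{1/2}\|\le3/2, \tag{S8}
$$
$$
\|W\|=\|\Omega^{1/2}G\Omega^{1/2}\|=\|J+\Omega^{1/2}(\operatorname{diag}G)\Omega^{1/2}\|\le C/\lambda_1 . \tag{S9}
$$
Thus $PWP=T\Omega T^\top$ has eigenvalues in $[0,3/2]$, which gives the first bound. The second follows from $\|WP\|\le\|W\|^{1/2}\|T\Omega^{1/2}\|$.

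**Part (3) Proof of (ii).** By (S7),
$$
T^\top P(I-W)P=T^\top-(B-D)\Omega T^\top=(I-J)T^\top+D\Omega T^\top .
$$
The eigenvalues of $B$ on the range of $I-J$ are at most $\lambda$. Therefore
$$
0\preceq(I-J)T^\top T(I-J)\preceq(3\lambda/2)I,
$$
and $\|(I-J)T^\top\|\le\sqrt{3\lambda/2}$. By (S8), $\|D\Omega T^\top\|\le\frac12\sqrt{3\lambda/2}$. Replacing $T$ by $n^{-1/2}S$ costs at most $\sqrt\lambda/5$, by (S6) and (i). The three terms sum to less than $3\sqrt\lambda$.

**Part (4) Proof of (iii).** Let $k=\operatorname{rank}J$. By Weyl's inequality and (S7), $T$ has at least $k$ singular values above $\sqrt{\lambda/2}$. By (S6), $n^{-1/2}S$ has at least $k$ singular values above $(2^{-1/2}-1/5)\sqrt\lambda>\sqrt\lambda/2$. Its squared Frobenius norm is $q\bar b^2$. Hence
$$
\operatorname{rank}W\le k\le4q\bar b^2/\lambda .
$$
Now use $\operatorname{tr}W\le k\|W\|$, $\|W\|_F^2\le k\|W\|^2$, (S9) and $\lambda\lambda_1\ge q/n$. ∎

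## D. Optimality

### D.1. Upper bounds in Theorem 2

**Part (1) The rate.** By Theorem 1, the estimator with $W=0$ has
$$
\xi_j=O_P(n^{-1/2}+a+b+\sqrt n\,ab)
$$
uniformly, without Assumption 3. This proves the upper bounds in (iv). It also gives the upper bound in (i) when $b\le(nq)^{-1/4}$, or when $q$ is below a constant depending on $\eta$, since then $ab\le C\Delta$.

In the remaining case, take $\lambda=K(b^2+\zeta)\le2K$. We have $b/\sqrt\lambda\le1$ and $a/\sqrt\lambda\le a\sqrt{n\lambda/q}$. Theorem 1(ii) bounds the estimation error by $C(n^{-1/2}+a\sqrt{\lambda/q})$. Finally,
$$
a\sqrt{\lambda/q}\le\sqrt K\,\{abq^{-1/2}+a(nq)^{-1/4}\}=\sqrt K\,\Delta .
$$

**Part (2) The oracle expansion.** Let $x_n=\sqrt n\,\Delta\to0$, and assume $x_n<1$. If $\sqrt n\,ab\le\sqrt{x_n}$, use $W=0$.

Otherwise $ab>\Delta$, so $b>(nq)^{-1/4}$. Also $\sqrt q\ge ab/\Delta>x_n^{-1/2}\to\infty$. The two terms of $\Delta$ give $ab/\zeta\le x_n$ and $a^2/\zeta\le x_n^2$. Put $y_n=b^2\vee x_n$ and $\lambda=K(\zeta+b^2/y_n)$. Then $K(b^2+\zeta)\le\lambda\le2K$, and
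$$
a^2/\lambda\le x_n^2,\qquad b^2/\lambda\le y_n,\qquad na^2\lambda/q\le K(x_n^2+x_n).
$$
All three tend to zero, so Theorem 1(ii) gives $\xi_j=o_P(1)$ uniformly. ∎

### D.2. Lower bounds in Theorem 2

In each construction, the variables are centred and jointly Gaussian given the outcome types. We take $Y_{\mathcal C_0}=0$, $\hat U=0$ and $\hat\pi=\hat\mu_k=0$. These fits are the exact regressions on $\hat U$. The noise variables are independent of each other and of $U$, and $e\sim\mathcal N(0,1)$.

With i.i.d. types, Assumptions 1–3 hold with $\mathcal T=\sigma(U_1,\dots,U_n)$. The entries of $\rho$ and $s_k$ will have standard deviations at most $a/2$ and $b/2$. Hence, for large $n$,
$$
\mathbb P(\mathcal E_j^c)\le(q+2)\,\mathbb P(\chi^2_n>4n)\le(n+2)\exp(-n/2)\le1/n ,
$$
where $\chi^2_n$ denotes a chi-squared variable.

We allow the estimator to see $2n$ observations and also the number $\psi=\mathbb E[XY_j\mid\text{types}]$. Call these the augmented data. Suppose their laws under two specifications are within total variation distance $3/4$. Then, under one of the two, any estimator errs by at least half the difference in $\beta_j$ with probability at least $1/8$. Put $a_0=a/2$.

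**Part (1) The parametric term.** Take no confounding and unit noise variances, and compare $\beta_j=0$ with $\beta_j=n^{-1/2}/2$. In this part only, $\psi$ is not revealed. The Kullback–Leibler divergence for $2n$ observations is $1/4$. Pinsker's inequality bounds the total variation distance by $1/2$, which gives the lower bound $n^{-1/2}/4$.

**Part (2) A weak common factor.** Let $Z\sim\mathcal N(0,1)$, let the types $\theta_k$ be random signs, and set
$$
U=a_0Z,\qquad X=U+e,\qquad Y_k=\beta_kX+\gamma\theta_kZ+\varepsilon_k,\qquad\gamma=\tfrac12\min\{b,(nq)^{-1/4}\},
$$
with unit noise variances. Let $t=a_0\gamma/(1+a_0^2)$. Since $\mathbb E[Z\mid X]=a_0X/(1+a_0^2)$, the choices $(\beta_j,\theta_j)=(\mp t,\pm1)$ give
$$
Y_j=\pm\gamma(Z-\mathbb E[Z\mid X])+\varepsilon_j,\qquad\psi=0 .
$$

Fix the control types. The law of $(X,Y_{\mathcal H})$ is the same under both choices. Given these variables, $Y_j$ is normal with a common variance of at least one and with mean $\pm\gamma\bar Z$, where $\bar Z=\mathbb E[Z\mid X,Y_{\mathcal H}]-\mathbb E[Z\mid X]$. We have
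$$
\mathbb E\bar Z^2=\frac1{1+a_0^2}-\frac1{1+a_0^2+q\gamma^2}\le q\gamma^2 .
$$
The divergence for $2n$ observations is therefore at most $4nq\gamma^4\le1/4$, and the total variation distance is at most $1/2$.

Each sign of $\theta_j$ has probability $1/2$. So the specifications $\beta_j=-t$ and $\beta_j=t$ give augmented laws within distance $3/4$. The resulting lower bound is $t\ge a\min\{b,(nq)^{-1/4}\}/5$.

For (iv), give the controls zero loadings and take $\gamma=b/2$. Then $\bar Z=0$, and the same argument gives the lower bound $ab/5$.

**Part (3) Directions missed by the controls.** Let $r=20q$, $U\sim\mathcal N(0,I_r)$ and $\gamma=b/(20\sqrt r)$. Let $\iota$ be a fixed unit vector. A type is a pair $(\theta,\tau)$, and
$$
X=a_0\iota^\top U+e,\qquad Y_k=\beta_kX+\gamma\theta_k^\top U+\varepsilon_k,\qquad\varepsilon_k\sim\mathcal N(0,\tau_k).
$$
Let $\Pi_0=\mathcal N(0,I_r)\otimes\operatorname{Unif}[1,2]$. Draw the types from $\Pi$, the law $\Pi_0$ conditioned on $\|\theta\|^2\le100r$. Then $\gamma\|\theta\|\le b/2$, and Markov's inequality gives $\operatorname{TV}(\Pi,\Pi_0)\le1/100$.

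Let $z$ be the projection of $\iota$ onto the orthogonal complement of $\{\theta_k:k\in\mathcal H\}$. Rotation invariance gives $\mathbb E(1-\|z\|^2)=1/20$. So $\|z\|^2\ge1/2$ with probability at least $9/10$. Fix control types in this event, and put
$$
w=\frac z{a_0\|z\|^2},\qquad u=a_0\iota+w,\qquad X^\perp=X-u^\top U=e-w^\top U .
$$
Then $\|w\|\le\sqrt2/a_0$ and $\|u\|\le2/a_0$. Since $a_0\iota^\top w=1$ and $\theta_k^\top w=0$, the variable $X^\perp$ is uncorrelated with $(X,Y_{\mathcal H})$.

Let $t=a_0\gamma/10$, and define
$$
\Psi(\theta,\tau)=\big(\theta-tu/\gamma,\ \tau-h(\theta)\big),\qquad h(\theta)=-2t\gamma\theta^\top w+t^2(1+\|w\|^2).
$$
With effect $\beta_j=t$ and type $\Psi(\theta,\tau)$, the primary outcome is $\gamma\theta^\top U+tX^\perp$ plus noise of variance $\tau-h(\theta)$. Its variance is $\gamma^2\|\theta\|^2+\tau$. Its covariances with $(X,Y_{\mathcal H})$ are those of $\gamma\theta^\top U$. The observed Gaussian law, and hence $\psi$, is therefore exactly the same as with effect $\beta_j=0$ and type $(\theta,\tau)$.

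It remains to compare $\Pi$ with its image under $\Psi$. The shift of $\theta$ has length at most $1/5$, so it changes the Gaussian law by at most $1/(5\sqrt{2\pi})<0.08$ in total variation. Under $\Pi_0$, the shift of $\tau$ costs at most
$$
\mathbb E|h(\theta)|\le2t\gamma\|w\|+t^2(1+\|w\|^2)\le\gamma^2<0.001 .
$$
Allowing $2/100$ for the truncation, $\Pi$ and its image are within distance $1/8$.

We can thus couple the two primary types, each with law $\Pi$ given the control types, so that they are related by $\Psi$ with probability at least $7/8$. The augmented laws for $\beta_j=0$ and $\beta_j=t$ are within distance $1/10+1/8<3/4$. The resulting lower bound is $t/2=ab/(800\sqrt{20q})$. Taking the largest of the three bounds proves (i).

**Part (4) Necessity for the oracle expansion.** For any estimator $\hat\beta_j$, the statistic
$$
\check\beta_j=\hat\beta_j-\mathbb P_n(XY_j)+\psi
$$
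is a function of the augmented data. Since $\Sigma=1$, (2) gives
$$
\xi_j-\sqrt n(\check\beta_j-\beta_j)=\sqrt n\,\{\mathbb P_n(XY_j-e\varepsilon_j)-\psi\}.
$$
In the constructions of Parts (2) and (3), given the types, the right side has mean zero. Its variance is at most $\mathbb E(XY_j-e\varepsilon_j)^2\le C(a+b)^2\to0$.

A uniform oracle expansion would therefore imply $\check\beta_j-\beta_j=o_P(n^{-1/2})$ in these constructions. Their lower bounds apply to $\check\beta_j$ and force $\sqrt n\,\Delta\to0$. Without Assumption 3, they force $\sqrt n\,ab\to0$. This completes (ii) and (iv).

Finally, let $a=b$. The first term of $\sqrt n\,\Delta$ is $a^2/\zeta$, and the second is at most $a/\sqrt\zeta$. So $\sqrt n\,\Delta\to0$ exactly when $a=o(\sqrt\zeta)$. The construction of Part (2) has all the properties listed in (iii), with $\ell=a_0$. By itself it forces
$$
\min\{\sqrt n\,a^2,\ a/\sqrt\zeta\}\to0 .
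$$
Since $\sqrt n\,a^2\ge a^2/\zeta$, this implies $a=o\{(q/n)^{1/4}\}$ and proves (iii). ∎
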